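# QUASI-NEWTON METHODS FOR CONSTRAINED NONLINEAR SYSTEMS: THE COST OF REACHING A SMALL RESIDUAL OR A BREAKDOWN POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marini, Morini and Porcelli bounded the number of iterations after which a projected Quasi-Newton method reaches a small residual or a small steplength. We add a feasible nonmonotone arc search to their scheme. For bounded Lipschitz Jacobians and iteration matrices with uniformly bounded inverses, the new method returns either a small residual or a point where the projected step reduces the residual at relative rate at most $\epsilon$. Up to logarithmic factors, it takes $O(\epsilon^{-4/3})$ function evaluations on any closed convex set, and $O(\epsilon^{-5/4})$ on boxes and other products of polyhedra of bounded size. These bounds do not depend on the dimension and improve on the exponent 2 of derivative-free linesearches. In high dimension, each of the two classes contains sets on which no method using only feasible function values, randomized or not, has a smaller exponent.

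**Keywords:** nonlinear systems of equations; convex constraints; Quasi-Newton methods; nonmonotone derivative-free search; evaluation complexity; lower bounds

## 1. Introduction.

We study the cost of solving

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

from values of $F$ at feasible points. Here $\Omega\subseteq\mathbb R^n$ is closed and convex, and $F$ is a continuously differentiable map from a neighbourhood of $\Omega$ to $\mathbb R^n$. An invertible matrix $B$ and the projection $P$ onto $\Omega$ define the projected Quasi-Newton point and step

$$Q_B(x)=P(x-B^{-1}F(x)),\qquad p_B(x)=Q_B(x)-x.$$

Building on [9, 12], Marini, Morini and Porcelli [11] combine such steps with a nonmonotone derivative-free linesearch. Their main result [11, Theorem 3.5] states that within $k_\dagger+k_*$ iterations either $\|F\|\le\epsilon_F$ or the steplength is at most $\epsilon_\ell$. In this bound,

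$$k_\dagger=\left\lceil\log_{1-\alpha}\frac{\epsilon_F}{e^\eta\|F(x_0)\|}\right\rceil,$$

$\alpha$ is the sufficient decrease parameter, $\eta$ bounds the sum of the nonmonotonicity allowances, and $k_*$ is the index from which these allowances stay below a fixed multiple of $\alpha\epsilon_\ell$.

A small steplength does not by itself show that the direction has stopped being useful. The relevant quantity is the relative rate at which $\|F\|$ decreases along the step,

$$\theta_B(x)=-\frac{F(x)^TF'(x)p_B(x)}{\|F(x)\|^2}.$$

We therefore ask for a point $y\in\Omega$ such that

$$\|F(y)\|\le\epsilon_F \tag{1.2}$$

or, for the matrix $B$ in use,

$$\theta_B(y)\le\epsilon\quad\text{and}\quad\epsilon_F<\|F(y)\|\le2\|F(x_0)\|. \tag{1.3}$$

In the second case we call $y$ a *breakdown point*.

For $\Omega=\mathbb R^n$ and $B=\pm I$, this alternative is familiar from the convergence theory of spectral residual methods [8, 13]. The best bound we know in that setting is due to Grapiglia and Chorobura [4]. They show that $O(\epsilon^{-2}|\log\epsilon|)$ evaluations make the residual either small or nearly orthogonal to the gradient of $f=\frac12\|F\|^2$. Methods that model the whole Jacobian [2, 6] reach approximate stationarity, which is a stronger conclusion. Their bounds are of order $\epsilon^{-2}$ times at least $n$, and such a product is unavoidable in general smooth minimization [16].

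We improve the theorem of [11] as follows, the last two items requiring Assumptions 3.1 and 3.2 below.

- The new method takes at most $k_\dagger$ iterations, although an iteration may now contain an inner search.
- It ends with (1.2) or (1.3). All inner work included, the number of evaluations is of order $\epsilon^{-4/3}$ up to logarithms, for every $\Omega$ and independently of $n$.
- On boxes, including $\mathbb R^n$, and on products of polyhedra of bounded size, the same method attains the order $\epsilon^{-5/4}$.

We also prove that both exponents are optimal for the respective classes of sets, even if $\Omega$ is known and projections are free. The geometry of the constraints thus affects the exponent.

Several ingredients have antecedents. Our correction step is of the optimistic type introduced by Popov [14], and our prediction of $Q_B$ is a form of Holt's exponential smoothing [5]. Our steplength rule is a deterministic counterpart of the exponentially distributed steplengths of Zhang and Cutkosky [17]; see also [10] for randomized extrapolation. The lower bounds use hidden bumps in a vector field, as in the complexity theory of initial value problems [7], and a merit function built from many hidden coordinates, as in [1].

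Section 2 presents the method, Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

### 1.1. Notations.

Norms are Euclidean, $F_k=F(x_k)$, $f=\frac12\|F\|^2$, and $a_+=\max\{a,0\}$. The entrywise product is denoted by $\circ$. We omit the subscript $B$ when the matrix is fixed.

## 2. The new algorithm.

Let $0<\epsilon_\ell\le\epsilon\le1/2$. Breakdown is detected by the failure of the derivative-free test

$$f(x+\epsilon_\ell\,p_B(x))\le(1-\epsilon\epsilon_\ell)f(x). \tag{2.1}$$

Each iteration first tries the sufficient decrease condition of [11]. If this cannot be met, the matrix is frozen and an *arc search* tries to halve $r=\|F_k\|$ by following the equation $x'=Q(x)-x$.

The search keeps a point $z_j$ and an affine prediction $q_j+sv_j$ of $Q$. It moves along the arc

$$\gamma_j(s)=z_j+(1-e^{-s})(q_j-z_j)+(s-1+e^{-s})v_j,\qquad 0\le s\le h,$$

which satisfies

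$$\gamma_j'(s)=q_j+sv_j-\gamma_j(s)=e^{-s}(q_j-z_j)+(1-e^{-s})v_j. \tag{2.2}$$

Given $h$, we set

$$K=\ln(200/\epsilon_\ell^2),\qquad\tau=h/K,\qquad\delta=\epsilon\tau r^2/64. \tag{2.3}$$

The steplength $s_j$ is found by bisection on

$$\psi_j(s)=e^{-s/\tau}\big(f(\gamma_j(s))-f(z_j)-\delta\big).$$

Start from $[s,s']=[0,h]$. If the value of $\psi_j$ at the midpoint is at least $\psi_j(s)$, the midpoint replaces $s'$; otherwise it replaces $s$. Once $s'-s\le\tau\epsilon_\ell$, set $s_j=s$.

**Algorithm 1.** Given $x_0\in\Omega$, $\alpha\in(0,1/2]$ and tolerances $\epsilon_F,\epsilon,\epsilon_\ell$, for $k=0,1,\dots$ do:

1. If $\|F_k\|\le\epsilon_F$, stop with $y=x_k$. Otherwise form an invertible matrix $B_k$.
2. For $\lambda=1,\frac12,\frac14,\dots$ with $\lambda\ge\epsilon_\ell$, try the feasible points among $x_k\pm\lambda p_{B_k}(x_k)$. If one satisfies $\|F\|\le(1-\alpha(1+\lambda))\|F_k\|$, take it as $x_{k+1}$ and begin the next iteration.
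3. Let $B$ be the first of $B_k,-B_k$ for which (2.1) holds at $x_k$. If there is none, stop with $y=x_k$.
4. Compute $x_{k+1}$ by Algorithm 2.

**Algorithm 2 (arc search).** As soon as a point with $\|F\|\le\max\{r/2,\epsilon_F\}$ is evaluated, return it as $x_{k+1}$. For $h=\frac12,\frac14,\dots$ perform the following *pass*:

1. Define $\tau,\delta$ by (2.3). If $\tau<\epsilon_\ell$, stop Algorithm 1.
2. Set $q_0=Q(x_k)$, $v_0=0$ and $z_0=x_k+2h(1-\tau)p(x_k)$.
3. For $j=0,1,\dots$, as long as
$$f(z_j)\le2r^2-j\delta, \tag{2.4}$$
perform the following *step*:
   - Compute $s_j$ by bisection and set $y_{j+1}=\gamma_j(s_j)$, $q_{j+1}=Q(y_{j+1})$.
   - If (2.1) fails at $y_{j+1}$, stop Algorithm 1 with $y=y_{j+1}$.
   - Set
$$\Delta_j=q_{j+1}-q_j-s_jv_j,\qquad z_{j+1}=y_{j+1}+\tau\Delta_j,\qquad v_{j+1}=v_j+\frac{\Delta_j}{2h}.$$

Condition (2.4) lets $f$ oscillate below a falling ceiling. Since $f\ge0$, a pass has at most $1+128/(\epsilon\tau)$ steps.

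At the start of a bisection, (2.4) and $\epsilon\tau\ge\epsilon_\ell^2$ give

$$\psi_j(h)\ge-3r^2e^{-K}\ge-\delta=\psi_j(0).$$

The bisection preserves the inequalities $\psi_j(s)\le\psi_j(0)$ and $\psi_j(s)\le\psi_j(s')$. Write $\varphi_j=f(\gamma_j(\cdot))$. The first inequality, and the mean value theorem applied to the second, yield

$$f(y_{j+1})\le f(z_j),\qquad\varphi_j(\xi)-\tau\varphi_j'(\xi)\le f(z_j)+\delta \tag{2.5}$$

for some $\xi\in[0,h]$ with $|\xi-s_j|\le\tau\epsilon_\ell$.

## 3. Convergence analysis.

The prediction $q_j+sv_j$ may leave $\Omega$, and the correction $\tau\Delta_j$ is not projected. We first show that the search is feasible nevertheless. Within a pass, let $H=2h$, $t_0=0$ and $t_{j+1}=t_j+s_j$.

**Lemma 3.1.** *All arcs $\gamma_j$ lie in $\Omega$. The formula*

$$w(t_j+s)=\gamma_j(s)-\tau Hv_j,\qquad0\le s\le s_j,$$

*defines a continuous curve in $\Omega$. The points $b_j=q_j-Hv_j$ satisfy $b_{j+1}=b_j+s_jv_j$.*

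*Proof.* Put $\beta=H(1-\tau)\in(0,1)$. We show by induction that $b_j\in\Omega$ and

$$z_j=(1-\beta)a_j+\beta b_j+\tau Hv_j\quad\text{for some }a_j\in\Omega.$$

For $j=0$, take $a_0=x_k$.

Given the claim for $j$, let $b(s)=b_j+sv_j$. For $0\le s\le H$ this point lies on the segment from $b_j$ to $q_j$, hence in $\Omega$. Let $a'=b-a$ with $a(0)=a_j$. Then $a(s)$ is an average of $a_j$ and earlier values of $b$, so it lies in $\Omega$ too.

By substitution, $(1-\beta)a(s)+\beta b(s)+\tau Hv_j$ solves the differential equation in (2.2) with initial value $z_j$. It therefore equals $\gamma_j(s)$, and

$$w(t_j+s)=(1-\beta)a(s)+\beta b(s),\qquad\gamma_j(s)=(1-\beta)a(s)+\beta\,b\Big(s+\frac{\tau}{1-\tau}\Big).$$

Both points are feasible, because $\tau/(1-\tau)\le h$. Finally, the updates give $b_{j+1}=b(s_j)$ and $z_{j+1}-\tau Hv_{j+1}=y_{j+1}-\tau Hv_j$. This proves the continuity of $w$ and the claim with $a_{j+1}=a(s_j)$. □

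The remaining estimates use two assumptions. They are those of [11], together with a bound on $F'$ that is automatic when the set $\mathcal L=\{x\in\Omega:\|F(x)\|\le2\|F_0\|\}$ is bounded.

**Assumption 3.1.** *For all $k$, $\|B_k^{-1}\|\le c_B$.*

**Assumption 3.2.** *The Jacobian is $2L$-Lipschitz on $\Omega$, and $\|F'\|\le M$ at the points of $\Omega$ within distance $6c_B\|F_0\|$ of $\mathcal L$.*

Let

$$\kappa=1+c_BM+c_B^2L\|F_0\|.$$

In this section $c$ and $C$ denote small and large positive constants that depend only on $\kappa$, unless stated otherwise.

When analyzing one iteration, we measure $F$ in units of $r$ and $x$ in units of $2c_Br$. This changes neither the algorithm nor $\theta_B$. In these units $r=1$, $\|B^{-1}\|\le1/2$, the bound on $F'$ is at most $2\kappa$, and its Lipschitz constant is at most $8\kappa$.

Consequently, every feasible $x$ with $\|F(x)\|\le2$ has $\|p(x)\|\le1$. On the feasible points within distance 3 of such an $x$, the map $Q$ is $\kappa$-Lipschitz, and $\nabla f$ is bounded by $C$ and $C$-Lipschitz. Each local estimate below takes place in one such neighbourhood.

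**Lemma 3.2.** *Let Assumptions 3.1 and 3.2 hold, let $\epsilon_\ell\le c\epsilon$, and let $x\in\Omega$ satisfy $1/2<\|F(x)\|\le2$. If (2.1) fails, then $\theta_B(x)\le\epsilon$. If it holds, then $\nabla f(x)^Tp(x)\le-\epsilon/16$.*

*Proof.* The quotient $(f(x+\epsilon_\ell p)-f(x))/\epsilon_\ell$ differs from $\nabla f(x)^Tp=-2f(x)\theta_B(x)$ by at most $C\epsilon_\ell$. Also $f(x)>1/8$. Failure of (2.1) thus gives $\theta_B(x)\le\epsilon/2+4C\epsilon_\ell$, and success gives $\nabla f(x)^Tp\le-\epsilon/8+C\epsilon_\ell$. □

The next lemma shows that the prediction error affects $f$ only to second order.

**Lemma 3.3.** *Let Assumptions 3.1 and 3.2 hold, with $\epsilon_\ell\le c\epsilon$ and $h\le1/(8\kappa)$. Then $f(z_0)\le1$, and every completed step satisfies*

$$\|\gamma_j'\|\le2,\qquad\|\gamma_j''\|\le6\kappa,\qquad\|\Delta_j\|\le16\kappa h, \tag{3.1}$$

$$f(z_{j+1})\le f(z_j)-2\delta+C\tau^2\|\Delta_j\|^2. \tag{3.2}$$

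*Proof.* Since $\|z_0-x_k\|\le h$, we have $\|F(z_0)\|\le1+2\kappa h\le5/4$. Hence $f(z_0)\le1$.

Define

$$g_j=Q(w(t_j)),\qquad n_j=\frac{q_j-g_j}{H},\qquad\mu_j=v_j-n_j=\frac{g_j-b_j}{H}.$$

We prove by induction that $\|n_j\|\le\kappa$, $\|\mu_j\|\le3\kappa$ and $\|q_j-z_j\|\le3/2$. For $j=0$ this follows from $w(0)=z_0$ and $v_0=0$.

If the claim holds for $j$, then $\|v_j\|\le4\kappa$, and (2.2) gives the first two bounds in (3.1). Therefore $g_{j+1}-g_j=s_j\sigma_j$ with $\|\sigma_j\|\le2\kappa$. Setting $\lambda_j=s_j/H\in[0,1/2]$, Lemma 3.1 gives

$$\mu_{j+1}=(1-\lambda_j)\mu_j+\lambda_j(\sigma_j-n_j),\qquad\|n_{j+1}\|\le\kappa\tau\|v_j\|\le4\kappa^2\tau. \tag{3.3}$$

The bounds on $\mu_{j+1}$ and $n_{j+1}$ follow. Moreover $\|\Delta_j\|=H\|v_{j+1}-v_j\|\le16\kappa h\le2$. By (2.4) and (2.5), $\|F(y_{j+1})\|\le2$, so

$$\|q_{j+1}-z_{j+1}\|\le\|p(y_{j+1})\|+2\tau\le3/2.$$

This completes the induction and proves (3.1).

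By (3.1), the function $\varphi_j-\tau\varphi_j'$ is $C$-Lipschitz. Since $C\tau\epsilon_\ell\le\delta$, (2.5) implies

$$\varphi_j(s_j)-\tau\varphi_j'(s_j)\le f(z_j)+2\delta.$$

By (2.2), $\Delta_j=p(y_{j+1})-\gamma_j'(s_j)$. Hence

$$f(z_{j+1})\le\varphi_j(s_j)-\tau\varphi_j'(s_j)+\tau\nabla f(y_{j+1})^Tp(y_{j+1})+C\tau^2\|\Delta_j\|^2.$$

The step was completed, so $\|F(y_{j+1})\|>1/2$ and (2.1) holds at $y_{j+1}$. By Lemma 3.2, the third term is at most $-4\delta$. □

The bound on $\Delta_j$ improves on average when the constraints are separable.

**Assumption 3.3.** *The set $\Omega$ is a Cartesian product of polyhedra, each involving at most $\nu$ variables and $\nu$ inequalities.*

Every box satisfies this assumption with $\nu=2$.

Consider a sequence $u$ indexed by increasing times, with divided differences $u[0],u[1],\dots$ over consecutive intervals. Its variation is measured by the seminorm

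$$V(u)=\|u[0]\|+\sum_j\|u[j+1]-u[j]\|,$$

which also bounds every $\|u[j]\|$.

**Lemma 3.4.** *Let $\Pi$ be the projection onto a polyhedron with at most $\nu$ variables and $\nu$ inequalities. Then $V(\Pi(u))\le C_\nu V(u)$, where $C_\nu$ depends only on $\nu$.*

*Proof.* First let $G$ be a convex $\Lambda$-Lipschitz function. Taking a subgradient at the common point of two consecutive intervals gives

$$G(u)[j+1]-G(u)[j]\ge-\Lambda\|u[j+1]-u[j]\|.$$

The negative parts of these increments sum to at most $\Lambda V(u)$, and their signed sum is at most $2\Lambda V(u)$. Hence $V(G(u))\le5\Lambda V(u)$.

The map $\Pi$ is affine on each of at most $2^\nu$ polyhedral cells, one for each face. These cells cover the space and have disjoint interiors [15]. Separating each pair of cells gives at most $4^\nu$ distinct hyperplanes $\{l_i=0\}$, with $\|\nabla l_i\|=1$, off which $\Pi$ is locally affine.

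Let $\pi$ be a component of $\Pi$. It is 1-Lipschitz, so across one hyperplane its gradient jumps by a normal vector of length at most 2. Thus $\pi+\sum_i|l_i|$ is convex along every line that crosses the hyperplanes one at a time, and by continuity it is convex.

So $\pi$ is a difference of two convex $(1+4^\nu)$-Lipschitz functions. Apply the first paragraph to both and sum over the components. □

**Lemma 3.5.** *Under the hypotheses of Lemma 3.3 and Assumption 3.3,*

$$\sum_{j<J}\|\Delta_j\|^2\le Ch^2(1+hJ)$$

*after $J$ completed steps, where $C$ depends only on $\kappa$ and $\nu$.*

*Proof.* The term $j=0$ is covered by (3.1). It suffices to prove $\sum\|v_{j+1}-v_j\|^2\le C$ for any group of at most $1/h$ consecutive steps beginning at an index $j_0\ge1$.

Such a group spans a time interval of length at most 1. On it, $\|w'\|\le2$, and $\|w''\|\le6\kappa$ within each arc. Between consecutive arcs, $w'$ jumps by $(1-\tau)\Delta_j$. By (3.1), the total variation of $w'$ is at most $C$.

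By Assumption 3.2, the derivative of $u(t)=w(t)-B^{-1}F(w(t))$ also has size and total variation at most $C$. Sample $u$ at the distinct times $t_j$ of the group. The divided differences are averages of $u'$ over consecutive intervals, so $V(u)\le C$.

Let superscripts denote the factors of $\Omega$. Since $g_j=P(u(t_j))$, Lemma 3.4 and Minkowski's inequality give

$$\sum_iV(g^i)^2\le C_\nu^2\sum_iV(u^i)^2\le C_\nu^2V(u)^2\le C. \tag{3.4}$$

Define $\bar\mu_{j_0}=\mu_{j_0}$ and $\bar\mu_{j+1}=(1-\lambda_j)\bar\mu_j+\lambda_j\sigma_j$. By (3.3), $\|v_j-\bar\mu_j\|\le8\kappa^2\tau$. Steps with $s_j=0$ leave $\bar\mu_j$ unchanged. For the other steps, $\sigma_j$ is a divided difference of $g$, and

$$\|\bar\mu^i_{j+1}-\bar\mu^i_j\|=\|\sigma^i_j-\bar\mu^i_j\|-\|\sigma^i_j-\bar\mu^i_{j+1}\|.$$

Summation and the triangle inequality yield

$$\sum_j\|\bar\mu^i_{j+1}-\bar\mu^i_j\|\le\|\mu^i_{j_0}\|+V(g^i).$$

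Squaring, summing over $i$ and using (3.4), we obtain $\sum_j\|\bar\mu_{j+1}-\bar\mu_j\|^2\le C$. Hence $\sum_j\|v_{j+1}-v_j\|^2\le C(1+\tau^2/h)\le2C$. □

### 3.1. Iteration and evaluation complexity.

Suppose that $\|F_0\|>\epsilon_F$, and let

$$k_\circ=\left\lceil\log_{1-\alpha}\frac{\epsilon_F}{\|F_0\|}\right\rceil\le k_\dagger,\qquad\ell=\ln\frac1{\epsilon_\ell}.$$

**Theorem 3.6.** *Algorithm 1 evaluates $F$ only on $\Omega$ and has the following properties.*

*i) It terminates within $k_\circ$ iterations, with (1.2), with a failure of (2.1) at steplength $\epsilon_\ell$, or with $\tau<\epsilon_\ell$.*

*ii) Let Assumptions 3.1 and 3.2 hold, and put $d=3$. There are $c,C>0$, depending only on $\kappa$, such that for $\epsilon_\ell\le c\epsilon$ the algorithm returns a point satisfying (1.2), or (1.3) with $B=B_k$ or $B=-B_k$. It uses at most $CN_d$ projections and linear solves and at most $C\ell N_d$ evaluations of $F$, where*

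$$N_d=k_\circ+\epsilon^{-1-1/d}\,\ell\left\lceil\log_2\frac{\|F_0\|}{\epsilon_F}\right\rceil.$$

*iii) If Assumption 3.3 also holds, then ii) is true with $d=4$ and constants depending only on $\kappa$ and $\nu$.*

*Proof.* Feasibility follows from Lemma 3.1 and the convexity of $\Omega$.

*i)* An arc search has finitely many passes, each of finite length. Every completed iteration either reaches (1.2) or multiplies $\|F\|$ by at most $1-\alpha$.

*ii) and iii)* Consider a pass with $h\le1/(8\kappa)$. By (3.1) for $d=3$, and by Lemma 3.5 for $d=4$,

$$\sum_{j<J}\|\Delta_j\|^2\le C(h^2+Jh^{d-1}).$$

Summing (3.2) and using $\tau\le h$ gives

$$f(z_J)\le1-2J\delta+Ch^4+CJ\tau h^d.$$

Recall that $\delta=\epsilon\tau/64$. There is thus a threshold $h_*=c'\epsilon^{1/d}\le1/(8\kappa)$ such that $f(z_J)\le2-J\delta$ whenever $h\le h_*$. A pass with such an $h$ never violates (2.4), so it ends the search.

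All passes therefore have $h>h_*/2$. Since $K\epsilon_\ell=O(\epsilon_\ell^{1/3})$, a small enough $c$ ensures $h_*/(2K)\ge\epsilon_\ell$, and the stop $\tau<\epsilon_\ell$ does not occur.

If the algorithm stops because (2.1) fails at $y$, then $\max\{r/2,\epsilon_F\}<\|F(y)\|\le2r$. Lemma 3.2 gives (1.3).

Summing $1+128K/(\epsilon h)$ over the dyadic values $h>h_*/2$ bounds the number of steps in a search by $C\ell\epsilon^{-1-1/d}$. Each step takes one projection, one linear solve and $O(\ell)$ evaluations. There are at most $\lceil\log_2(\|F_0\|/\epsilon_F)\rceil$ searches. Finally, Steps 2 and 3 of Algorithm 1 take $O(1)$ projections and solves and $O(\ell)$ evaluations per iteration. □

In particular, suppose that the hypotheses of ii) hold and that, for every $k$, $\theta_{B_k}>\epsilon$ on $\{x\in\mathcal L:\|F(x)\|>\epsilon_F\}$. By Lemma 3.2, Step 3 then always selects $B_k$ and (2.1) never fails. The theorem thus bounds the cost of solving (1.1) to accuracy $\epsilon_F$.

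**Remark.** The certificate can be made two-sided. A stop in Step 3 of Algorithm 1 gives $\theta_{\pm B_k}(y)\le\epsilon$, which means $|\theta_{B_k}(y)|\le\epsilon$ when $\Omega=\mathbb R^n$.

For a stop within the arc search, suppose that $\mathcal L$ is bounded. The function $\vartheta=-\nabla f^Tp_B$ is Lipschitz on the convex hull of $\mathcal L$, is positive at $x_k$, and can be computed to any accuracy by a forward difference. If it is negative at $y$, then $O(1+|\log(\epsilon\epsilon_F^2)|)$ bisections of the segment $[x_k,y]$ give a point with $|\vartheta|\le\epsilon\epsilon_F^2$. At that point $\|F\|\le\epsilon_F$ or $|\theta_B|\le\epsilon$.

For $\Omega=\mathbb R^n$ and $B_k=I$, we thus obtain $f\le\epsilon$ or $|\nabla f^TF|\le\epsilon\|F\|^2$ in $O(\epsilon^{-5/4}|\log\epsilon|^3)$ evaluations. This lowers the exponent 2 of [4].

**Example.** Let $\Omega=\mathbb R^2$, $B_k=I$ and

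$$F(x)=\begin{pmatrix}2\epsilon&-1\\1&2\epsilon\end{pmatrix}x.$$

Then $\theta_I\equiv2\epsilon$. For every real $\lambda$,

$$\|F(x-\lambda F(x))\|^2=\big((1-2\epsilon\lambda)^2+\lambda^2\big)\|F(x)\|^2\ge\frac{\|F(x)\|^2}{1+4\epsilon^2}.$$

Any linesearch method along $\pm p_I(x_k)$, including that of [11] with any parameters, needs at least $\ln(\|F_0\|/\epsilon_F)/(2\epsilon^2)$ iterations to reach (1.2). A sharper analysis of such a linesearch therefore cannot give Theorem 3.6.

## 4. Lower bounds.

A *feasible derivative-free method* evaluates $F$ at adaptively chosen points of $\Omega$ and then outputs a point of $\Omega$. It may be randomized, it knows $\Omega$, and all its other computations are free.

**Theorem 4.1.** *There are absolute constants $c,\kappa_0,\epsilon_0>0$ with the following property. Let $d\in\{3,4\}$ and $\epsilon\le\epsilon_0$. There exist a closed convex set $\Omega\ni x_0=0$ with nonempty interior, in dimension $O(\epsilon^{-1-1/d}|\log\epsilon|)$, and a family of maps $F$ such that:*

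*i) Assumptions 3.1 and 3.2 hold with $B_k=I$ and $\kappa\le\kappa_0$. If $d=4$, Assumption 3.3 holds with $\nu=4$.*

*ii) Every $x\in\Omega$ with $\|F_0\|/2\le\|F(x)\|\le2\|F_0\|$ has $\theta_I(x)>\epsilon$.*

*iii) For every feasible derivative-free method using at most $c\epsilon^{-1-1/d}$ evaluations, there is a map in the family for which the output satisfies $\|F\|>\|F_0\|/2$ with probability at least $1/2$.*

For $\epsilon_F=\|F_0\|/2$, fixed $\alpha$ and $\epsilon_\ell$ proportional to $\epsilon$, the evaluation bounds of Theorem 3.6 are therefore optimal up to a factor $O(\log^2\epsilon)$.

In the construction, one variable acts as a clock. As it advances, the projection sends short pulses along edges of narrow wedges. A small perturbation of $F$ selects the edges, and each evaluation reveals few of them. Halving the residual requires knowing most of them.

The notation below is independent of Sections 2 and 3, and implied constants are absolute. Let $1/h$ be the largest integer with $4h^{-d}\le1/\epsilon$. Put

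$$T=h^{-d},\quad N=T/h,\quad m=\lceil\ln N\rceil,\quad t_j=(j-\tfrac12)h,\quad\delta=\frac1{200\,h\sqrt{Nm}}.$$

Thus $N\asymp\epsilon^{-1-1/d}$. Vectors in $\mathbb R^{Nm}$ have blocks $j=1,\dots,N$ with entries $i=1,\dots,m$. The hidden information is a vector $\sigma\in\{\pm1\}^{Nm}$. The wedges form the cone

$$\mathcal K=\{(u^1,u^2)\in\mathbb R^{Nm}\times\mathbb R^{Nm}:\ |u^2_{ji}|\le h\,u^1_{ji}\ \text{for all }j,i\}.$$

### 4.1. The feasible sets.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Define

$$c^2_{ji}(t)=h\delta\,\sigma_{ji}\,\chi\big(2(t-t_j)/h\big).$$

At each time at most one block of $c^2$ is nonzero. Since $\delta\sqrt m\le h$, this curve and its first two derivatives are $O(1)$.

**Lemma 4.2.** *There are a compact convex set $\mathcal C\subset\mathbb R^{n_0}\times\mathcal K$, with $n_0=O(Nm)$, and smooth curves $c^0,c^1$, all independent of $\sigma$, with the following properties. The set $\mathcal C$ contains 0 and has nonempty interior. The curve $c_\sigma=(c^0,c^1,c^2)$ and its first two derivatives are $O(1)$. For $t\in[0,3T]$, the last two components of $P_{\mathcal C}(c_\sigma(t))$ are*

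$$\big(\zeta(t),\ h\,\sigma\circ\zeta(t)\big),$$

*where $\zeta$ is independent of $\sigma$ and*

$$0\le\zeta_{ji}\le\delta,\qquad\zeta_{ji}(t)=0\ \text{ if }|t-t_j|\ge h/4,\qquad\int\zeta_{ji}\asymp\delta h. \tag{4.1}$$

*If $d=4$, then $\mathcal C$ is a product of tetrahedra.*

*Proof.* In both constructions, $0\le u^1_{ji}\le\delta$ on $\mathcal C$. Once $(u^0,u^1)$ is fixed, the only restriction on $u^2$ will be $|u^2_{ji}|\le hu^1_{ji}$. Hence the components $(u^0,u^1)$ of the projection do not depend on $\sigma$, and $u^2_{ji}$ is the point of $[-hu^1_{ji},hu^1_{ji}]$ nearest to $c^2_{ji}$. Since $c^2_{ji}=h\delta\sigma_{ji}$ for $|t-t_j|\le h/4$, it suffices to prove (4.1) for $\zeta=u^1$.

*Case $d=4$.* For each $(j,i)$ take the tetrahedron

$$|u^0_{ji}|+u^1_{ji}\le\delta,\qquad|u^2_{ji}|\le hu^1_{ji},$$

whose vertices are $(\pm\delta,0,0)$ and $(0,\delta,\pm h\delta)$. With $s=t-t_j$, set

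$$c^0_{ji}=\frac{12\delta}{h}\,s\,\chi(s/2),\qquad c^1_{ji}=\delta\chi(s).$$

Only $O(1/h)$ blocks are nonzero at a time, and $m\delta^2=O(h^3)$. This gives the derivative bounds. The projection behaves as follows.

- If $|s|\ge1$, then $c^1_{ji}=c^2_{ji}=0$, and the projection has $u^1_{ji}=0$.
- If $h/4\le|s|\le1$, then $|c^0_{ji}|\ge3\delta$. Checking the normal cone condition against the four vertices shows that the projection is $(\pm\delta,0,0)$.
- If $|s|\le h/24$, the point being projected is within $\delta/2$ of the vertex $(0,\delta,h\delta\sigma_{ji})$. By nonexpansiveness, $u^1_{ji}\ge\delta/2$.

This proves (4.1).

*Case $d=3$.* Consider the unit vectors

$$\omega(t)=\tfrac12\big(e^{\mathrm it},e^{\mathrm iht},e^{\mathrm ih^2t},e^{\mathrm ih^3t}\big)\in\mathbb C^4=\mathbb R^8.$$

If $h/4\le|t-t'|\le3T$, one of the four phase differences lies in $[h/4,\pi]$. Hence

$$\|\omega(t)-\omega(t')\|\ge h/(4\pi). \tag{4.2}$$

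Put $\eta=(h/100)^2$, so that $m\delta^2=\eta/4$. Let $S_j$ consist of the points with $u^0=(1+\eta)\omega(t_j)$ and $(u^1,u^2)\in\mathcal K$, where $u^1$ has entries in $[\delta/2,\delta]$ in block $j$ and vanishes elsewhere. Let $\mathcal C$ be the convex hull of all the $S_j$ and the ball $\{(u^0,0,0):\|u^0\|\le1\}$. It contains 0 and spans the space, so it has nonempty interior. Set $c^0=2\omega$ and $c^1=0$.

Let $u=P_{\mathcal C}(c_\sigma(t))$ and $v=c_\sigma(t)-u$. Comparison with the point $(\omega(t),0,0)$ gives $\|v\|^2\le1+\eta$. Since $\|u^0\|\le1+\eta$, we also have

$$\|v^0\|^2\ge1-2\eta+\|v^0-\omega(t)\|^2.$$

Thus $\|v^0-\omega(t)\|\le h/50$, and the unit vector $v^0/\|v^0\|$ is within $h/25$ of $\omega(t)$.

Suppose that $|t-t_j|\ge h/4$. By (4.2), this unit vector is at distance at least $h/30$ from $\omega(t_j)$. Moreover $v^1\le0$, and the entries of $v^2$ are at most $h\delta$ in absolute value. For every $\tilde u\in S_j$, it follows that

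$$v^T\tilde u\le\|v^0\|(1+\eta)(1-5\eta)+\eta<\|v^0\|.$$

The projection $u$ maximizes $v^T(\cdot)$ over $\mathcal C$, and the ball attains the value $\|v^0\|$. So $S_j$ has weight zero in $u$, and $\zeta_{ji}(t)=0$.

At $t=t_j$, only the ball and $S_j$ can have positive weight. If $S_j$ has weight $\mu$, then $\|v\|\ge1-\mu\eta$. On the other hand, $S_j$ contains a point at squared distance $(1-\eta)^2+\eta/4\le1-\eta$ from $c_\sigma(t_j)$. Hence $\mu\ge1/2$ and $\zeta_{ji}(t_j)\ge\delta/4$.

By symmetry, the entries in a block of $\zeta$ are equal. Each is therefore Lipschitz with constant $O(m^{-1/2})=O(\delta/h)$, which completes the proof of (4.1). □

### 4.2. The maps.

Let

$$\Omega=[0,3T]\times\mathcal C\times\mathcal K\times\mathbb R,\qquad x=(t,u,z,\xi),\qquad\bar u=(u^1,u^2).$$

This set has the dimension and structure required in Theorem 4.1. Extend $\zeta$ by zero outside $[0,3T]$, and fix smooth functions as follows:

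- $b(s)=s$ for $s\le2$, $0\le b'\le1$, and $b$ is constant for $s\ge5/2$;
- $\chi_0$ takes values in $[0,1]$, equals 1 on $(-\infty,3]$ and vanishes on $[4,\infty)$;
- $\chi_1$ takes values in $[0,1]$, vanishes on $(-\infty,1]$ and equals 1 on $[2,\infty)$;
- $\Phi$ is nondecreasing, $\Phi(s)=2^s$ for $s\le1$, and $\Phi$ is constant for $s\ge2$.

Let $A(t)$ multiply block $j$ by $a_j(t)=\big(1+(Tb(t/T)-t_j)^2\big)^{1/2}$. On $[0,3T]$ the first three derivatives of $a_j$ are $O(1)$, and

$$1\le a_j=O(T),\qquad|a_j'|\le a_j/2,\qquad\sum_ja_j^{-2}=O(1/h). \tag{4.3}$$

Define

$$Y=(Y^1,Y^2)=A(t)^{-1}(z+\bar u),\qquad Z(t)=\int_0^tA^{-1}\zeta,$$

$$\bar Z=Z(T),\qquad Y_*=(\bar Z,\,h\sigma\circ\bar Z).$$

On $\Omega$ we have $Y\in\mathcal K$. By (4.1), $\bar Z_{ji}\asymp(Nm)^{-1/2}$, so $\|\bar Z\|\asymp1$.

Choose an absolute constant $R\ge\sup\|c_\sigma\|$ and put

$$E=\frac{16}{\|\bar Z\|^2}\Big(\|Y^1-Z(t)\|^2+2\bar Z^T\big(Y^1-\sigma\circ Y^2/h\big)\Big)+\big(\|u\|^2-R^2\big)_+^2. \tag{4.4}$$

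All three terms are nonnegative on $\Omega$.

An exact value of $E$ could encode all of $\sigma$, so we perturb its coefficients. For a vector $g$ with $\|g\|_\infty\le N^{-1/2}$, let $\tilde E$ be (4.4) with $\sigma+g$ in place of $\sigma$. Since $|Y^2_{ji}|\le hY^1_{ji}$, on $\Omega$ we have

$$|\tilde E-E|=O(N^{-1/2})\,(1+\sqrt E).$$

Thus $\tilde E\ge-o(1)$ as $\epsilon\to0$. On the set $\mathcal D=\{x\in\Omega:\tilde E\le4\}$, we have $\tilde E=E+o(1)$ and $\|Y\|,\|u\|=O(1)$.

Finally, set

$$U=\tilde E-\tfrac34b(t/T),\qquad\rho=\rho_0\Phi(U),$$

$$G=\chi_0(\tilde E)\Big(-1,\ \ u-c_\sigma(t),\ \ -\bar u-A'Y+\frac{\chi_1(t/T)}{T}A(Y-Y_*)\Big),$$

$$F=\Big(G,\ \sqrt{\rho^2-\|G\|^2}\Big). \tag{4.5}$$

Here $\rho_0$ is an absolute constant with $\|G\|\le\rho_0/8$ on $\Omega$. Since $U\ge-2$ on $\Omega$, the square root is bounded away from zero there. We have $\|F\|=\rho$ and $\|F_0\|=\rho_0$.

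*Proof of Theorem 4.1, i).* Near $\Omega$, the map $F$ is $C^1$ with a locally Lipschitz Jacobian. It is constant on $\Omega\setminus\mathcal D$. As $\Omega$ is convex with nonempty interior, it suffices to bound the first and second derivatives almost everywhere on $\mathcal D$.

For $Y$, $A'Y$ and $A(Y-Y_*)/T$, these bounds follow from (4.3), the bounds on the derivatives of $a_j$, and $\|Y\|=O(1)$. For $Z$, they hold because $\zeta$ is bounded and Lipschitz with absolute constants.

The only remaining term that needs attention is

$$\bar Z^T\big((\sigma+g)\circ Y^2\big)/h.$$

It is linear in $(u,z)$, and its gradient in these variables has squared norm

$$O\big(h^{-2}\|A^{-1}\bar Z\|^2\big)=O\big(1/(Nh^3)\big)=O(1).$$

The same estimate holds for the $t$-derivative of this gradient. Its first two derivatives in $t$ alone are $O(\bar Z^TY^1)=O(1)$, because $Y\in\mathcal K$. □

*Proof of Theorem 4.1, ii).* The stated range of residuals corresponds to $|U|\le1$. There $\tilde E<3$, so $\chi_0(\tilde E)=1$. Let a dot denote the derivative along $p_I(x)$.

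The $z$-component of $x-F(x)$ is

$$(A+A'-\chi_1A/T)\,Y+\chi_1AY_*/T,$$

which belongs to $\mathcal K$ by (4.3). It is therefore unchanged by the projection. Also $\dot u=P_{\mathcal C}(c_\sigma(t))-u$. Finally, $\dot t=1$ except when $t>3T-1$, and in that case $A'$, $Z'$ and $b'$ vanish. Lemma 4.2 now gives

$$\dot Y=(Z',\,h\sigma\circ Z')-\frac{\chi_1}{T}(Y-Y_*). \tag{4.6}$$

For $t\le T$, it follows that the large bracket in (4.4) has derivative zero. For $t\ge T$, the bracket is a convex function of $Y$ alone and vanishes at $Y_*$. Its derivative is then at most $-\chi_1/T$ times its value.

Since $0\in\mathcal C$, we have $\|P_{\mathcal C}(c_\sigma)\|\le R$ and hence $2u^T\dot u\le R^2-\|u\|^2$. The derivative of the last term of (4.4) is thus at most $-2$ times its value. Altogether, $\dot E\le-\chi_1E/T$.

By (4.1), $\bar Z^TZ'=O(m\delta^2h)=O(1/T)$. So (4.6) shows that the derivative of $\tilde E-E$ is $o(1/T)$, and

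$$T\dot U\le-\chi_1(t/T)E-\tfrac34b'(t/T)+o(1).$$

If $t\le2T$, then $b'=1$. If $t\ge2T$, then $\chi_1=1$, and $U\ge-1$ gives $E\ge\frac12-o(1)$. In both cases, for small $\epsilon$,

$$\theta_I=-(\ln2)\,\dot U\ge\frac1{3T}>\epsilon.\qquad\square$$

### 4.3. Information gained from an evaluation.

We use the following form of Fano's inequality [3]. Suppose that an event has probability $p$ under the joint law of two random variables, and probability at most $p_0<1$ under the product of their marginal laws. Then

$$p\le\frac{\mathcal I+\ln2}{\ln(1/p_0)}, \tag{4.7}$$

where $\mathcal I$ is their mutual information.

*Proof of Theorem 4.1, iii).* Let $\mathcal H=\{x\in\Omega:t>T,\ \tilde E<4\}$. Outside $\mathcal H$ we have $U>-1$, that is, $\|F\|>\|F_0\|/2$. The term containing $Y_*$ also vanishes outside $\mathcal H$. There, $F(x)$ is determined by one block of $\sigma$ and one linear functional of $\sigma+g$, both selected by $x$.

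Choose $\sigma$ uniformly, and independently choose $g$ with independent $\mathcal N(0,N^{-2})$ entries. Then $\|g\|_\infty\le N^{-1/2}$ with probability $1-o(1)$.

Simulate a method that makes $k$ evaluations. At each query, disclose the block and the functional just described. Compute the answer from (4.5) with $\chi_1$ replaced by zero, answering zero if the square root is undefined. Let the transcript consist of the method's random seed and all disclosed data.

A block contributes at most $m\ln2$ to the mutual information between $\sigma$ and the transcript. A functional that is not a combination of earlier ones can be taken to have a unit coefficient vector $a$ orthogonal to the earlier coefficient vectors. Given $\sigma$ and the past, $a^Tg$ has law $\mathcal N(0,N^{-2})$, while $(a^T\sigma)^2\le Nm$. The Gaussian law maximizes entropy for a given variance, so the functional contributes at most

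$$\tfrac12\ln(1+N^3m)\le2m.$$

By the chain rule, $\mathcal I\le3km$.

Let $\mathcal E$ be the event that some query, or the output, has $t>T$ and $E\le5$. At such a point, expanding (4.4) and using $\|Y^1\|\ge\|Y^2\|/h$ gives

$$\|Y^2/h-\sigma\circ\bar Z\|^2\le\tfrac5{16}\|\bar Z\|^2.$$

Give zero a positive sign. The entries where $\operatorname{sign}Y^2$ differs from $\sigma$ then carry at most $5/16$ of $\|\bar Z\|^2$.

For a point independent of $\sigma$, the expected fraction is $1/2$. All entries of $\bar Z$ are comparable, so Hoeffding's inequality bounds the probability of such a deviation by $e^{-c_1Nm}$, with an absolute constant $c_1>0$. By (4.7),

$$\Pr(\mathcal E)\le\frac{3km+\ln2}{c_1Nm-\ln(k+1)}\le\frac14$$

when $k\le c_1N/20$ and $\epsilon$ is small.

If $\|g\|_\infty\le N^{-1/2}$ and $\mathcal E$ does not occur, none of the points lies in $\mathcal H$. The simulation then coincides with the true run, and the output has $\|F\|>\|F_0\|/2$. This happens with probability at least $1/2$. Averaging gives an admissible pair $(\sigma,g)$ for which the method fails with probability at least $1/2$. Since $N\asymp\epsilon^{-1-1/d}$, the proof is complete. □

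## 5. Conclusions.

Under Assumptions 3.1 and 3.2, a feasible nonmonotone arc search turns the small-steplength alternative of [11] into a certificate on the projected Quasi-Newton direction. In high dimension, the optimal exponent of $1/\epsilon$ for feasible derivative-free methods is $4/3$ over general convex sets and $5/4$ over products of polyhedra with fixed $\nu\ge4$.

The second lower bound uses tetrahedra and wedges, so it does not decide whether $5/4$ is optimal for boxes alone. We make no optimality claim for the logarithmic factors or for the dependence on $\epsilon_F$, and the practical performance of the arc search remains to be tested.
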